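# Extracting Nonlinear Predictors in Contextual Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a service that feeds a hidden cost prediction into a linear program and reveals only the optimal decision. Elmachtoub, Lin and Liu gave conditions under which these decisions identify a linear predictor. We study nonlinear predictors. We attach an integer to the feasible polytope, its *rigidity degree*. Once this integer exceeds a fixed polynomial in the model size, the decisions near one regular tied context determine the predicted costs everywhere, up to a scalar factor. The result covers polynomials, Gaussian kernel machines, and one-hidden-layer networks with arbitrary unknown analytic activations. It also covers tanh and sigmoid perceptrons of any depth, against competing networks of any depth and connectivity. No genericity of the weights is assumed. We prove that the rigidity degree is exponentially large for grid shortest paths, assignment and maximum cut. It is at most two for classification, polymatroids and fractional knapsack, where the conclusion fails. On rigid polytopes we also give a bisection attack that converges exponentially fast, and we show that the protection offered by any response rule vanishes with its regret.

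## 1 Introduction

A predict-then-optimize (PTO) system maps a context to a predicted cost vector and then solves a linear program with that cost (Elmachtoub and Grigas, 2022). Routing and matching services are typical examples. Users see a route or a matching, while the predictor stays private.

Elmachtoub, Lin and Liu (2026) asked when an attacker can recover the predictor from decisions alone. For linear predictors, they proved that decision consistency implies prediction recovery under a condition on the facet normals. They called this property *loss calibration*. Their experiments include neural networks and Gaussian kernel machines, but their theory does not.

The nonlinear question is different in kind. Applying tanh to every score of a classifier changes all its predictions and none of its labels. So even a generic network cannot be recovered from labels if the attacker does not know its depth. Moreover, a trained network may be pruned, quantized or weight-tied, and a theorem about almost all weights says nothing about it. This raises two questions: (i) can an optimization layer reveal a nonlinear predictor whatever its weights, and (ii) which feasible sets do so?

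We answer the first question affirmatively and address the second through one invariant of the polytope. Each edge direction produces a wall between decisions, and two predictors with the same decisions must share all these walls. A classifier has few walls, and simple nonlinear maps preserve them. A shortest path problem has exponentially many, and we show that two small models can share them only by being parallel.

**Contributions.**

- We define the rigidity degree $\delta(S)$ and prove loss calibration for four nonlinear model classes when $\delta(S)$ is at least polynomial in the model size (Theorem 3.2). For deep networks, the bound depends on neither the depth nor the values of the weights. For polynomials, the threshold is exact.
- We prove exponential lower bounds on $\delta(S)$ for standard combinatorial polytopes (Theorem 3.3). On these problems, calibration holds for models of up to exponential size.
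- We give an attack with exponentially decaying error (Theorem 3.6). We show that a small rigidity degree gives protection at zero regret, and that a large one rules this out (Proposition 4.1 and Theorem 4.2).

**Related work.** The closest result is the linear calibration theorem of Elmachtoub, Lin and Liu (2026). We adopt their consistency condition and their angular loss.

Identifiability of networks from *real-valued* outputs goes back to Sussmann (1992) and Fefferman (1994). Vlačić and Bölcskei (2021) removed genericity for tanh networks. Recent work treats finite samples (Grohs and Trödler, 2026) and transformer decoders (Konda, 2026). Hard-label attacks recover ReLU classifiers of known architecture under general-position assumptions (Chen et al., 2024; Carlini et al., 2025; Ito et al., 2026). We know of no earlier theorem that identifies a network of unknown depth, with arbitrary weights, from discrete outputs.

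Our main theorem resembles the five-value theorem of Nevanlinna (1926), although we observe only small real pieces of the shared sets. The vector fields in Definition 3.1 are the logarithmic derivations of a hyperplane arrangement (Saito, 1980; Orlik and Terao, 1992), and their minimal degree is a known invariant (Abe et al., 2021).

The proofs borrow several classical tools:

- directional derivatives that remove ridge terms (Diaconis and Shahshahani, 1984);
- Sylvester's results on sums of powers (see Reznick, 2013);
- Wronskian bounds on zeros (Voorhoeve and van der Poorten, 1975);
- the pole argument of the tanh identifiability literature;
- the theorem of Ax (1971), which Marcotte and Bruna (2026) also apply to networks.

**Notation.** We write $a\wedge b$ for the exterior product, which vanishes exactly when $a$ and $b$ are parallel. Contraction with $u$ is denoted by $\iota_u$, so $\iota_u(a\wedge b)=(u^\top a)b-(u^\top b)a$. Analytic means real analytic. A family of subspaces of $\mathbb R^n$ is *linked* if $\mathbb R^n$ can be obtained from it by repeatedly adding two subspaces that have nonzero intersection.

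## 2 Model Formulation

Let $S\subset\mathbb R^n$ be a full-dimensional polytope with $n\ge2$. A lower-dimensional polytope is treated in its affine hull, with costs projected onto its direction space. Let $W^\star(c)=\arg\min_{w\in S}c^\top w$, and let $w^\star(c)$ be the first optimal vertex in a fixed order. The decision-maker holds an analytic predictor $p:\mathbb R^d\to\mathbb R^n$ and answers a context $x$ with $w^\star(p(x))$.

The set $\mathcal E$ contains one direction vector for each parallel class of edges of $S$. Let $\tau(S)$ be the largest number of elements of $\mathcal E$ in a two-dimensional subspace. Every 0/1 polytope has $\tau(S)\le4$, because a plane projects injectively onto some two coordinates.

**Definition 2.1 (Model classes).**

- A *kernel machine* of size $M$ is a map $\sum_{j\le M}a_je^{Q_j(x)}$, where $a_j\in\mathbb R^n$ and each $Q_j$ is a polynomial of degree at most two.
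- A *ridge sum* of size $M$ is a map $\sum_{j\le M}f_j(v_j^\top x)$ with arbitrary analytic $f_j:\mathbb R\to\mathbb R^n$. This includes one-hidden-layer networks with GELU, SiLU, softplus or sine activations.
- A *tanh network* of size $M$ has at most $M$ neurons $\tanh y_i$. Each $y_i$ is affine in $x$ and the earlier neurons, and the output is affine in $x$ and all neurons.
- A tanh network is a *perceptron* if it has $L\ge0$ hidden layers, and each layer and the output read only the preceding layer.

Sigmoid networks are tanh networks after a change of weights.

**Assumption 2.2.** There is a context $x_0$ such that $p(x_0)=0$ and $Dp(x_0)$ has rank $n$.

All decisions are tied at $x_0$, as happens in a grid when all predicted arc lengths are equal. For a linear predictor, this is the full-rank assumption of Elmachtoub, Lin and Liu, with $x_0=0$. Corollary 3.4 allows much smaller ties.

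**Attackers.** The attacker queries contexts in an open set $U\ni x_0$ and returns a model $q$. We call $q$ *consistent on $U$* if
$$w^\star(p(x))\in W^\star(q(x))\quad\text{for all }x\in U.$$
The prediction loss at $x$ is the angle $\angle(q(x),p(x))$. Multiplying a predictor by a positive function changes no decision, so zero angle is the most that decisions can reveal in general.

**Defense.** A defense replaces the optimal response by a possibly randomized rule $\tilde w(x)\in S$. Its regret under a context distribution $Q$ is $\mathbb E[p(x)^\top(\tilde w(x)-w^\star(p(x)))]$.

## 3 Model Extraction

In this section the decision-maker returns optimal decisions.

### 3.1 Vulnerability identification

The optimal face for a cost $c$ is determined by the signs of $u^\top c$ for $u\in\mathcal E$. We measure how complicated a deformation of cost space must be in order to respect these signs.

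**Definition 3.1 (Rigidity degree).** A polynomial map $\theta:\mathbb R^n\to\mathbb R^n$ is *tangent* if $u^\top\theta(c)=0$ whenever $u\in\mathcal E$ and $u^\top c=0$. The rigidity degree $\delta(S)$ is the least degree of a tangent map with $c\wedge\theta(c)\not\equiv0$.

The map $b\prod_{u\in\mathcal E}u^\top c$, with $b\neq 0$, shows that $\delta(S)$ is finite.

**Theorem 3.2.** Suppose that Assumption 2.2 holds and that $q$ is consistent on $U$. Let $M\ge n$, and suppose that one of the following holds.

- **(a)** $p$ and $q$ are polynomial maps, and $\delta(S)\ge\deg p+\deg q$.
- **(b)** $p$ and $q$ are kernel machines of size $M$, and $\delta(S)\ge M^4$.
- **(c)** $p$ and $q$ are ridge sums of size $M$, $n\ge5$, and $\delta(S)\ge2\tau(S)M^8$.
- **(d)** $p$ is a perceptron and $q$ is any tanh network, both of size $M$, $n\ge5$, and $\delta(S)\ge\tau(S)(3M)^8$.

Then $p(x)\wedge q(x)=0$ for every $x\in\mathbb R^d$. If $q\not\equiv0$, the prediction loss is zero at almost every $x\in U$.

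The set $U$ may be arbitrarily small. In (c), the two models may use unrelated activations. In (d), they may have different depths.

The proof starts from the lowest-order term of $p\wedge q$ at $x_0$. This term yields a tangent map, so $p\wedge q$ vanishes to order greater than $\delta(S)$. That settles (a) and (b). Ridge sums can vanish to any order, so (c) needs more. We show that the lowest-order term splits into high powers of linear forms with low-degree coefficients, and that each coefficient again yields a tangent map. For (d), we show that on all but $5M^3$ walls the hidden neurons behave as independent variables. This turns both deep networks into ridge sums on a larger space.

The next theorem shows that the hypotheses hold for standard problems.

**Theorem 3.3.** As $k\to\infty$, the following bounds hold.

| Feasible set $S$ | Lower bound on $\delta(S)$ |
|---|---|
| Monotone corner-to-corner paths in a grid of $k\times k$ cells | $2^{k/2-o(k)}$ |
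| $k\times k$ assignments | $2^{k/4-o(k)}$ |
| Cuts of the complete graph on $k$ nodes | $2^{k/2-o(k)}$ |
| The 0/1 knapsack $kw_0+w_1+\dots+w_k\le k$ | $2^{k/2-o(k)}$ |

Hence, for large $k$, Theorem 3.2(b)–(d) applies on these polytopes to all sizes $M\le2^{k/40}$.

It is not necessary that all decisions be tied at once. For a face $\Phi$ of $S$, let $\pi_\Phi$ be the orthogonal projection onto its direction space. We call $\Phi$ *visible* if, at some $x\in U$, we have $W^\star(p(x))=\Phi$ and $D(\pi_\Phi p)(x)$ has rank $\dim\Phi$.

**Corollary 3.4.** Let $q$ be consistent on $U$, and drop Assumption 2.2. Suppose that some visible faces have linked direction spaces, and that one of (a)–(d) holds with each of these faces in place of $S$. Then the conclusions of Theorem 3.2 hold.

For grid shortest paths, the proof of Theorem 3.3 provides such a family of faces of dimension $O(\log M)$. Each of them can be visible with only $O(\log M)$ features.

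### 3.2 Algorithmic framework

We now fix a class in which the attacker searches.

**Assumption 3.5.** The map $(\eta,x)\mapsto q_\eta(x)$ is analytic, and $\eta$ ranges over a compact semianalytic set $\Theta$. The class contains $p$ and does not contain the zero map. Assumption 2.2 holds, and every pair $(p,q_\eta)$ satisfies one of (a)–(d).

An example is a class of networks with bounded weights and unit $L^2$ norm on a fixed ball. The attack locates decision boundaries by bisection, in the manner of Lowd and Meek (2005). It does not need to know $x_0$.

> **Algorithm 1: Bisection attack**
>
> **Input:** a budget $N$ and an enumeration $I_1,I_2,\dots$ of the segments in $U$ with rational endpoints.
>
> 1. For every $j$ with $N_j=\lfloor N/(2j^2)\rfloor\ge2$, query both endpoints of $I_j$.
> 2. If their decisions differ, bisect $N_j-2$ times, each time keeping a half whose endpoint decisions differ.
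> 3. **Return** any model $\hat q_N$ in the class that is consistent with all responses.

**Theorem 3.6.** Under Assumption 3.5, for every compact $B\subset\mathbb R^d$ there are $C,\beta>0$ such that
$$\|p\wedge\hat q_N\|_{L^2(B)}\le Ce^{-\beta N}.$$
Moreover, the expected prediction loss tends to zero under every absolutely continuous distribution on $U$.

The constants depend on the instance and are not explicit. We make no claim about the running time of the fitting step.

## 4 Preventing Model Extraction

When the rigidity degree is small, the optimization layer protects the predictor at no cost.

**Proposition 4.1.** Suppose that Assumption 2.2 holds.

- **(a)** If $p$ is linear and $U$ is bounded, there is a polynomial map $q$ of degree $\delta(S)$ with $W^\star(q)=W^\star(p)$ on $U$ and $p\wedge q\not\equiv0$. It is a ridge sum of size at most $n+n^{\delta(S)}$.
- **(b)** Suppose that, for some $a_1,\dots,a_n>0$, every edge of $S$ is parallel to some $e_i$ or $e_i/a_i-e_j/a_j$. Then $\delta(S)\le2$. The predictor $q_i=a_i\tanh(p_i/a_i)$ satisfies $W^\star(q)=W^\star(p)$ everywhere, and $p\wedge q\not\equiv0$.

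Part (a) shows that the threshold in Theorem 3.2(a) is exact. In particular, linear predictors are calibrated if and only if $\delta(S)\ge2$.

Part (b) covers classification, polymatroids, and both feasible sets used in the experiments of Elmachtoub, Lin and Liu. If $p$ is a perceptron, then so is $q$, with $n$ more neurons. No attacker can distinguish the two. On one of them, its expected loss is therefore at least $\frac12\mathbb E\angle(p,q)$.

On rigid polytopes, protection requires regret.

**Theorem 4.2.** Suppose that Assumption 3.5 holds. Let $Q$ have compact support and a density bounded below near $x_0$. For every compact $B$ there are $C,\alpha>0$ with the following property. For any defense with regret $\rho$, every minimizer $\hat q$ of the suboptimality loss $\mathbb E[q(x)^\top(\tilde w(x)-w^\star(q(x)))]$ over the class satisfies
$$\|p\wedge\hat q\|_{L^2(B)}\le C\rho^\alpha .$$

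## 5 Conclusion

Combinatorial decisions can reveal far more than class labels. On shortest path, assignment and cut polytopes they identify nonlinear predictors with arbitrary weights, even when the attacker does not know the depth or, for one hidden layer, the activation.

The results have limits. The exponent eight makes the network bounds asymptotic. The deep case covers only tanh and sigmoid, with a layered deployed network. Analyticity cannot be dropped, since a two-hidden-layer ReLU network can add a small bump inside one decision region on any polytope. Other deep analytic architectures, and explicit constants in Theorems 3.6 and 4.2, remain open.

---

# Supplementary Material

## A Additional Technical Material

We write $\delta=\delta(S)$ and $\tau=\tau(S)$. Under Assumption 2.2, we translate so that $x_0=0$ and set $J=Dp(0)$.

### A.1 Shared walls

Choose analytic coordinates, the first $n$ of which are $p(x)$, that map a neighborhood of $0$ in $U$ onto a ball centered at the origin. For $u\in\mathcal E$, the *wall* $H_u$ is the part of this neighborhood where $u^\top p=0$. It is a connected analytic hypersurface with normal $J^\top u$ at $0$. Distinct walls have nonparallel normals.

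We say that $q$ *shares* the wall $u$ if $u^\top q=0$ on $H_u$. A *boundary context* of an edge $[v,w]$ is a point of the neighborhood with $W^\star(p(x))=[v,w]$. These points form a nonempty open subset of the corresponding wall.

**Lemma A.1.** An analytic $q$ that is consistent on $U$ shares every wall.

*Proof.* Let $u=v-w$ for an edge $[v,w]$. Near a boundary context, the unique optimum under $p$ is $v$ where $u^\top p<0$ and is $w$ where $u^\top p>0$. Consistency gives $u^\top q\le0$ on the first side and $u^\top q\ge0$ on the second. So $u^\top q$ vanishes on an open subset of $H_u$, and hence on all of $H_u$. ∎

**Lemma A.2.** Let $c=Jx$, and let $P:\mathbb R^d\to\Lambda^2\mathbb R^n$ be a nonzero polynomial map of degree at most $g$. Suppose that $c\wedge P=0$. Suppose also that $\iota_uP=0$ on $\{u^\top c=0\}$ for all but $Z$ directions $u\in\mathcal E$. Then $\delta\le g+Z-1$.

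*Proof.* Multiply $P$ by $u^\top c$ for each exceptional $u$. Complete $c$ to a system of linear coordinates, and fix the other coordinates at values where the product is a nonzero polynomial in $c$. Take a nonzero homogeneous component $P'(c)$, of degree $g'\le g+Z$.

Then $c\wedge P'=0$, and $\iota_uP'=0$ on $u^\perp$ for every $u\in\mathcal E$. Since $\mathcal E$ spans $\mathbb R^n$, we have $g'\ge1$.

Let $\theta=\sum_i\iota_{e_i}\partial_iP'$. The product rule and Euler's identity give
$$0=\sum_i\iota_{e_i}\partial_i(c\wedge P')=(n-2+g')P'-c\wedge\theta .$$
Thus $c\wedge\theta$ is a nonzero multiple of $P'$. On $u^\perp$ we get $0=\iota_u(c\wedge\theta)=-(u^\top\theta)c$. So $\theta$ is tangent, and it has degree $g'-1$. ∎

**Lemma A.3.** Suppose that $q$ shares all but $Z$ walls and that $p\wedge q\not\equiv0$. Let $\Omega$ be the lowest-order homogeneous term of $p\wedge q$ at $0$, and let $K$ be its degree. Then $c\wedge\Omega=0$, and $\iota_u\Omega=0$ on $\{u^\top c=0\}$ for every shared wall $u$. Consequently $K\ge\delta-Z+1$.

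*Proof.* The first identity is the term of degree $K+1$ in $p\wedge p\wedge q=0$. For a shared wall, $\iota_u(p\wedge q)=(u^\top p)q-(u^\top q)p$ vanishes on $H_u$, so it is divisible by $u^\top p$. Its term of degree $K$ is therefore divisible by $u^\top c$. Now apply Lemma A.2. ∎

### A.2 Ridge sums

The next two lemmas are classical.

**Lemma A.4.** Let $\ell_1,\dots,\ell_s$ be nonzero, pairwise nonproportional linear forms. Let $G_1,\dots,G_s$ be polynomials of degree at most $g$. If $N\ge s(g+1)$ and $\sum_a\ell_a^NG_a=0$, then every $G_a$ is zero.

*Proof.* Fix $a$. For $b\ne a$, choose $w_b$ with $\ell_b(w_b)=0\ne\ell_a(w_b)$. The operator $\prod_{b\ne a}\partial_{w_b}^{g+1}$ kills every term other than $\ell_a^NG_a$. If $G_a\ne0$, each derivative lowers the exact power of $\ell_a$ dividing that term by one, so the term survives. ∎

**Lemma A.5.** A nonzero scalar ridge sum of size $m$ vanishes on at most $2m$ walls.

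*Proof.* Its lowest-order term at $0$ is a combination of $m$ powers $\ell_j^K$ of real linear forms. This term is divisible by $u^\top Jx$ for each wall $u$ on which the sum vanishes. Restrict to a generic plane. It then suffices to show that a nonzero binary form $F$ of this kind has at most $2m$ distinct real projective zeros.

This is clear if $F$ is a multiple of a single power. Otherwise choose coordinates $(s,t)$ with $\ell_m=t$. Then $\partial_sF$ is a nonzero combination of $m-1$ powers. By Rolle's theorem, and allowing for the zero $t=0$, the form $F$ has at most two more zeros than $\partial_sF$. Induction completes the proof. ∎

**Proposition A.6.** Let $n\ge5$, and let $p,q$ be ridge sums of size $m$, with $p$ satisfying Assumption 2.2. If $q$ shares all but $Z$ walls and $\delta\ge Z+2\tau m^8$, then $p\wedge q\equiv0$.

*Proof.* Suppose not, and take $\Omega$ and $K$ from Lemma A.3. Since $\tau\ge2$, we have $K>4m^8$.

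Each term of $p\wedge q$ depends on at most two linear forms. So there are distinct two-dimensional spaces $\Pi_1,\dots,\Pi_R$ of linear forms, with $R\le m^2$, such that
$$\Omega=F_1+\dots+F_R,$$
where $F_i$ is a $\Lambda^2\mathbb R^n$-valued form of degree $K$ in the elements of $\Pi_i$. Put $g=2(R-1)$.

*Step 1: each $F_i$ solves a differential equation of order $g$.* Fix $i$. For $j\ne i$ choose $w_j\in\Pi_j^\perp\setminus\Pi_i^\perp$, and let $\mathcal D=\prod_{j\ne i}\partial_{w_j}^2$. Since $c$ is linear, $\mathcal D$ kills $c\wedge F_j$ for $j\ne i$. From $c\wedge\Omega=0$ we obtain $\mathcal D(c\wedge F_i)=0$.

For $w\in\Pi_i^\perp$ we have $\partial_w(c\wedge F_i)=Jw\wedge F_i$. Hence
$$Jw\wedge\mathcal DF_i=0\quad\text{for all }w\in\Pi_i^\perp .$$
The vectors $Jw$ span a space of dimension at least $n-2\ge3$. A bivector whose wedge with three independent vectors vanishes is zero. Therefore $\mathcal DF_i=0$.

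*Step 2: $\Omega$ splits into high powers.* View $F_i$ as a binary form on $\mathbb R^d/\Pi_i^\perp$. Up to a nonzero constant, $\mathcal D$ acts there as $\prod_a\partial_a^{m_a}$, where the directions $a$ are distinct and $\sum_am_a=g$. Each derivative is surjective on binary forms, so the kernel on scalar forms of degree $K$ has dimension $g$.

Let $\ell_a\in\Pi_i$ be a nonzero form that vanishes on $a$. The kernel contains $\ell_a^{K-m_a+1}G$ for every binary form $G$ of degree $m_a-1$. These subspaces are independent by Lemma A.4, so they fill the kernel.

Summing over $i$ and merging proportional forms gives
$$\Omega=\sum_{a=1}^s\ell_a^{K-g}P_a,\qquad 1\le s\le R^2 .$$
Here the $\ell_a$ are pairwise nonproportional and the $P_a$ are nonzero forms of degree $g$. Note that $K-g\ge2m^6\ge s(g+2)$.

*Step 3: the coefficients inherit the constraints.* Applying Lemma A.4 to $c\wedge\Omega=0$ gives $c\wedge P_1=0$.

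At most $\tau s^2$ directions $u$ have $u^\top c$ in the span of one or two of the $\ell_a$. For every other shared wall, the $\ell_a$ remain nonzero and pairwise nonproportional on $\{u^\top c=0\}$. Applying Lemma A.4 to $\iota_u\Omega=0$ on that hyperplane gives $\iota_uP_1=0$ there.

Lemma A.2 now yields $\delta<g+Z+\tau s^2\le Z+2\tau m^8$, a contradiction. ∎

### A.3 Independence of neurons

For a $\mathbb Q$-space $Y$ of functions, $\mathbb R(e^Y)$ is the field generated by all $e^y$ with $y\in Y$.

We use the following case of Ax (1971, Theorem 3). If analytic germs $y_1,\dots,y_r$ are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ge r+\operatorname{rank}(\partial_jy_i),$$
where the rank is taken over the field of meromorphic germs.

**Lemma A.7.** Let $H$ be a wall. Let $Y$ be a finite-dimensional $\mathbb Q$-space of analytic germs on $H$ that vanish at $0$, and suppose that $Y\subset\mathbb R(x,e^Y)$. Then, on $H$,
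$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,e^Y)\ge\dim Y+d-1 .$$

*Proof.* We may assume that $x_1,\dots,x_{d-1}$ are coordinates on $H$. Choose reals $\alpha_i$ such that the functions $\alpha_ix_i$, $i<d$, are $\mathbb Q$-independent modulo $Y$. At each step only countably many values are excluded.

Apply Ax's theorem to these functions together with a basis of $Y$. The transcendence degree is at least $\dim Y+2(d-1)$. Removing the $d-1$ functions $e^{\alpha_ix_i}$ gives the claim. ∎

**Lemma A.8.** Let $Y'\subset Y$ be finite-dimensional $\mathbb Q$-spaces of analytic germs that vanish at $0$. Let $\mathbb K\supset\mathbb R(e^{Y'})$ be a field of real meromorphic germs over which the exponentials of a basis of $Y$ modulo $Y'$ are algebraically independent. Let $y_i\in\mathbb R+(Y\setminus Y')$ satisfy $y_i\ne\pm y_j$ for $i\ne j$. Then $1$ and the functions $\tanh y_i$ are linearly independent over $\mathbb K$.

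*Proof.* Choose the basis so that its exponentials $t=(t_a)$ satisfy $e^{2y_i}=\kappa_it^{\nu_i}$, with $\kappa_i\in\mathbb K$ a positive function and $\nu_i$ a nonzero integer vector. Then $\tanh y_i=1-2/(1+\kappa_it^{\nu_i})$, and a linear relation is an identity in $\mathbb K(t)$.

Choose an integer vector $\mu$ whose inner product separates the distinct vectors among $0$ and the $\pm\nu_i$. Change the signs of the $y_i$ so that $n_i=\mu^\top\nu_i>0$. Substitute $t_a=s^{\mu_a}$ and evaluate the coefficients at a generic real point. A nontrivial relation becomes
$$b_0+\sum_i\frac{b_i}{1+\kappa_is^{n_i}}=0,$$
with real $\kappa_i>0$, distinct pairs $(\kappa_i,n_i)$, and some $b_i\ne0$ with $i\ge1$.

Among these indices, take one with $n_i$ largest. The number $\kappa_i^{-1/n_i}\exp(\pi\sqrt{-1}/n_i)$ is a pole of that term and of no other nonzero term. This is a contradiction. ∎

### A.4 Cubes of edge directions

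An *$r$-cube* is a set $\{\pm b_1\pm\dots\pm b_r\}$, with the $b_i$ linearly independent, all of whose elements are parallel to edges of $S$. Suppose that $u_0,\dots,u_{r-1}$ are independent and that $u_0+\sum_{i\in I}u_i$ is parallel to an edge for every $I\subset\{1,\dots,r-1\}$. Then these vectors and their negatives form an $r$-cube.

Let $\varepsilon_r$ be the probability that an $r\times r$ matrix of independent uniform signs is singular. Tikhomirov (2020) proved that $\varepsilon_r=(1/2+o(1))^r$.

**Lemma A.9.** If the spans of some family of $r$-cubes are linked, then
$$\delta+1\ge\frac1{r\sqrt{\varepsilon_r}}=2^{r/2-o(r)} .$$

*Proof.* Let $\theta$ be tangent of degree $\delta$, with $c\wedge\theta\not\equiv0$. Call a subspace $E$ *aligned* if the rational function $a^\top\theta(c)/a^\top c$ is the same for all nonzero $a\in E$. The sum of two aligned subspaces with nonzero intersection is aligned, and $\mathbb R^n$ is not aligned. So the span $E$ of some cube is not aligned.

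Choose $a,a'\in E$ such that
$$G(c)=(a^\top c)(a'^\top\theta(c))-(a'^\top c)(a^\top\theta(c))$$
is a nonzero polynomial. Its degree is at most $\delta+1$.

Draw $u_1,\dots,u_{r-1}$ independently and uniformly from the cube. Let $X_j=\{u_1,\dots,u_j\}^\perp$, with $X_0=\mathbb R^n$. With probability at least $1-\varepsilon_r$, the draws span a hyperplane of $E$. In that case, for $c\in X_{r-1}$, both $c$ and $\theta(c)$ are orthogonal to this hyperplane, so $G(c)=0$. There is then an index $j$ such that $G$ vanishes on $X_j$ but not on $X_{j-1}$.

Condition on $u_1,\dots,u_{j-1}$, and let $m_j$ be the largest conditional probability of a value of $X_j$. If $G$ is nonzero on $X_{j-1}$, it vanishes on at most $\delta+1$ hyperplanes of $X_{j-1}$. So the index equals $j$ with probability at most $(\delta+1)\mathbb E m_j$.

If two independent choices $u_j,u_j'$ give the same $X_j$, then $u_1,\dots,u_j,u_j'$ are linearly dependent. Since $j+1\le r$, this gives $\mathbb Em_j^2\le\varepsilon_r$. Therefore
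$$1-\varepsilon_r\le(r-1)(\delta+1)\sqrt{\varepsilon_r},$$
which implies the claim. ∎

## B Proof

### Proof of Theorem 3.2

By Lemma A.1, $q$ shares every wall. We deduce $p\wedge q\equiv0$ from this fact alone.

The statement about the loss then follows. If $q\not\equiv0$, both $p(x)$ and $q(x)$ are nonzero almost everywhere. They cannot point in opposite directions at such an $x\in U$, because no point of a full-dimensional polytope both minimizes and maximizes a nonzero cost.

**Part (a).** By Lemma A.3, a nonzero $p\wedge q$ vanishes to order at least $\delta+1$, which exceeds its degree.

**Part (b).** Suppose that a coordinate $f$ of $p\wedge q$ is nonzero on some line through $0$. On that line, write $f=\sum_{i\le R}\alpha_ie^{Q_i(t)}$, where $R\le M^2$, the $\alpha_i$ are nonzero, $\deg Q_i\le2$, and the $e^{Q_i}$ are linearly independent.

The Wronskian of the $e^{Q_i}$ is $e^{\sum Q_i}$ times a nonzero polynomial of degree at most $R(R-1)/2$. By Lemma A.3, $f$ vanishes to order at least $\delta+1$. Replacing one column by the derivatives of $f$ shows that the Wronskian vanishes to order at least $\delta+2-R$. Hence $\delta<R^2\le M^4$, a contradiction.

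**Part (c).** This is Proposition A.6 with $Z=0$.

**Part (d).** Let $p$ have $L$ hidden layers.

*Step 0: normal form.* List the neurons of $p$ layer by layer, followed by those of $q$. Go through the list, writing each $y_i$ as an affine form in $x$ and the neurons kept so far. If this form is constant, or equals an earlier kept form up to sign, delete the neuron and substitute its value. Neither $p$ nor $q$ changes. The kept forms are nonconstant and distinct up to sign.

The *units* are the coordinates of $x$ and the kept neurons. The coordinates have level $0$ and count as units of $p$. The level of a neuron is one more than the largest level in its form. A kept neuron in layer $\ell$ of $p$ has level $\ell$ and reads only units of $p$ of level $\ell-1$. The output $p$ reads only its units of level $L$.

Center each unit by subtracting its value at $0$. Let $V_\ell$ be the space of formal real combinations of centered units of level at most $\ell$, with $V_{-1}=0$. For a neuron of level $\ell$, write
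$$y_i=y_i(0)+z_i,\qquad z_i\in V_{\ell-1}\setminus V_{\ell-2}.$$
All walls contain $0$, so $q(0)=0$. Thus the coordinates of $p$ and $q$ are such formal combinations.

Fix a wall $H=H_u$. A formal combination that vanishes on $H$ is called a *relation*. In particular, $u^\top p$ and $u^\top q$ are relations. We use three $\mathbb Q$-spaces of germs on $H$:

- $Y$ is spanned by all the $z_i$;
- $Y_\ell$ is spanned by the $z_i$ of the neurons of level at most $\ell$;
- $Y^*$ is spanned by the $z_i$ of the last hidden layer of $p$.

Lemma A.7 applies to $Y$ and to each $Y_\ell$. In Steps 1 and 2 we assume $L\ge1$.

*Step 1: on most walls, the last layer carries the only algebraic dependence.* Call $u$ *degenerate* if the exponentials of a basis of $Y^*$ are algebraically independent over $\mathbb R$.

Suppose that $u$ is degenerate. Group the last-layer neurons of $p$ that are nonconstant on $H$ according to equality up to sign on $H$. By Lemma A.8, the signed coefficients of $u^\top p$ sum to zero in each group. Hence $u^\top p$ is, on all of $\mathbb R^d$, a linear combination of functions
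$$\tanh y_i\pm\tanh y_j\qquad\text{and}\qquad\tanh y_i-\tanh y_i(0)$$
that vanish on $H$.

The gradient of $u^\top p$ at $0$ is nonzero, so one of these functions has a nonzero gradient at $0$. That gradient is normal to $H$ and therefore determines $u$. There are at most $M^2$ such functions, so at most $M^2$ directions are degenerate.

From now on, $u$ is nondegenerate. Then $\operatorname{trdeg}\mathbb R(e^{Y^*})\le\dim Y^*-1$. Lemma A.7 leaves no room for a further dependence, which gives:

> $(\ast)$ Whenever $Y^*\subset Y'\subset Y$, the coordinates of $x$ and the exponentials of a basis of $Y$ modulo $Y'$ are algebraically independent over $\mathbb R(e^{Y'})$.

*Step 2: $V_{L-1}$ contains no nonzero relation.* Let $W_\ell$ be the real span, on $H$, of the centered units of $p$ of levels $\ell,\dots,L$. We show by induction on $\ell\le L-1$ that no nonzero $h\in V_\ell$ restricts to an element of $W_{\ell+1}$. The case $\ell=-1$ is vacuous.

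For $\ell\ge0$, put $Y'=Y\cap W_\ell$. It contains the $z_i$ of all neurons of $p$ of level above $\ell$. So $Y^*\subset Y'$ and $W_{\ell+1}\subset\mathbb R(e^{Y'})$. By the induction hypothesis, the neurons of level at most $\ell$ have $z_i\notin Y'$, and their $y_i$ remain distinct up to sign on $H$.

Suppose that $h\in V_\ell$ restricts into $W_{\ell+1}$. By $(\ast)$, Lemma A.8 applies with $\mathbb K=\mathbb R(x,e^{Y'})$ and shows that $h$ contains no neuron. Then $h$ is a linear form in $x$ that lies in $\mathbb R(e^{Y'})$, and $(\ast)$ gives $h=0$.

*Step 3: flattening.* Keep the variables $x$, and introduce a new independent variable $\zeta_a$ for each centered unit of level at most $L-1$. For a neuron of level at most $L$, $z_i$ is then a linear form in $\zeta$.

For $h\in V_L$, define $\tilde h(x,\zeta)$ by keeping the linear terms in $x$ and replacing each neuron by $\tanh(y_i(0)+z_i(\zeta))$. Thus $\tilde h$ is a ridge sum, and $h(x)=\tilde h(x,\zeta(x))$, where $\zeta(x)$ lists the actual centered units. Exponentials of $\mathbb Q$-independent linear forms are algebraically independent. Lemma A.8 therefore shows that $h\ne0$ implies $\tilde h\not\equiv0$.

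By the chain rule, $\tilde p$ satisfies Assumption 2.2 at the origin. Let $\tilde H_u$ be its wall. We claim:

> $(\ast\ast)$ If $h\in V_L$ is a relation on $H_u$, then $\tilde h$ vanishes on $\tilde H_u$.

For $L=0$ we have $\tilde h=h$, so there is nothing to prove.

For $L\ge1$, choose a $\mathbb Z$-basis $\gamma_1,\dots,\gamma_r$ of the group generated by the formal combinations $2z_i$, over the neurons of level at most $L$. Put $t_a=e^{\gamma_a}$. Both $h$ and $u^\top p$ are rational functions of $(x,t)$ whose denominators are nonzero at $(0,\mathbf 1)$.

By Step 2, the $\gamma_a$ remain $\mathbb Q$-independent on $H$. By Lemma A.7, the prime ideal of polynomials in $\mathbb R[x,t]$ that vanish on $H$ has height at most one. It contains the nonzero numerator of $u^\top p$, so it is generated by one irreducible polynomial $F$. Since $0\in H$, we have $F(0,\mathbf 1)=0$.

The germ $\tilde F=F(x,e^{\gamma(\zeta)})$ vanishes at the origin and divides both $u^\top\tilde p$ and $\tilde h$. Since $u^\top\tilde p$ vanishes to order exactly one, it is a unit times $\tilde F$. Hence it divides $\tilde h$, which proves $(\ast\ast)$.

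*Step 4: on most walls, every relation lies in $V_L$.* Let $\pi$ be the linear map that sets the variables $\zeta_a$ of level $L-1$ to zero. When $L=0$, let it set $x$ to zero. Then $\tilde p\circ\pi=0$, and $\tilde h\circ\pi=\tilde h$ for $h\in V_{L-1}$.

Consider the following *test functions*, which do not depend on $u$:

1. $\tilde z_i-\tilde z_i\circ\pi$, for each neuron of level $L+1$;
2. the flattening of $y_i\pm y_j$, for distinct neurons of level above $L$, whenever this form belongs to $V_L$.

Each test function is nonzero. For type 2, this holds because the kept forms are distinct up to sign. For type 1, $z_i$ contains a unit of level $L$. If $L=0$, the test function is the nonzero linear form $z_i$. If $L\ge1$, that neuron depends on the variables removed by $\pi$, so it cannot cancel, by Lemma A.8.

There are at most $M^2$ test functions, and each is a ridge sum of size at most $2M$. Call $u$ *good* if it is nondegenerate (a condition we omit when $L=0$) and no test function vanishes on $\tilde H_u$. By Step 1 and Lemma A.5, all but $M^2+4M^3\le5M^3$ directions are good.

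Let $u$ be good. We show by induction on $\ell\ge L$ that every relation in $V_\ell$ lies in $V_L$. The case $\ell=L$ is trivial. For $\ell>L$, the neurons of level $\ell$ have two properties on $H$.

- *They satisfy $z_i\notin Y_{\ell-1}$.* Otherwise $h=z_i-h'$ is a relation for some $h'\in V_{\ell-2}$. If $\ell-1>L$, this contradicts the induction hypothesis. If $\ell-1=L$, then $\tilde h$ vanishes on $\tilde H_u$ by $(\ast\ast)$. Since $\tilde p\circ\pi=0$, we also have $\tilde h\circ\pi\equiv0$. So the test function $\tilde z_i-\tilde z_i\circ\pi=\tilde h-\tilde h\circ\pi$ vanishes on $\tilde H_u$, a contradiction.
- *They satisfy $y_i\ne\pm y_j$ for $i\ne j$.* Otherwise $y_i\mp y_j$ is a relation in $V_{\ell-1}$, and hence in $V_L$. By $(\ast\ast)$, a test function of type 2 vanishes on $\tilde H_u$, a contradiction.

Let $\mathbb K=\mathbb R(x,e^{Y_{\ell-1}})$, which contains the restriction of $V_{\ell-1}$ to $H$. The exponentials of a basis of $Y$ modulo $Y_{\ell-1}$ are algebraically independent over $\mathbb K$. For $L\ge1$ this follows from $(\ast)$. For $L=0$ it follows from Lemma A.7, because $H$ lies in a hyperplane and so $\operatorname{trdeg}\mathbb R(x)=d-1$ on $H$.

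Lemma A.8 now shows that a relation in $V_\ell$ contains no neuron of level $\ell$. This completes the induction.

*Step 5: conclusion.* The good directions span $\mathbb R^n$. Otherwise some $b\ne0$ is orthogonal to all of them, and the tangent map $b\prod_{u\text{ not good}}u^\top c$ gives $\delta\le5M^3$.

By Step 4, $u^\top q\in V_L$ for every good $u$, so every coordinate of $q$ lies in $V_L$. By $(\ast\ast)$, $\tilde q$ shares every good wall of $\tilde p$. Both maps are ridge sums of size at most $M+n\le2M$, and
$$\delta\ge\tau(3M)^8\ge5M^3+2\tau(2M)^8 .$$
Proposition A.6 gives $\tilde p\wedge\tilde q\equiv0$. Substituting $\zeta=\zeta(x)$ yields $p\wedge q\equiv0$. ∎

### Proof of Theorem 3.3

In each case we exhibit cubes with linked spans and apply Lemma A.9. The last sentence of the theorem then follows from $\tau\le4$.

*Knapsack.* The polytope is a pyramid with apex $e_0$ over the unit cube in the other $k$ coordinates. The edges at the apex give a $(k+1)$-cube that spans the whole space.

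*Cuts.* Any two cuts of a complete graph are adjacent vertices of its cut polytope (Barahona and Mahjoub, 1986). Moving one node across a cut changes the cut vector by signs on the $k-1$ incident edges, and every sign pattern occurs. So each node gives a $(k-1)$-cube. Any two of their spans share a coordinate axis, and together they span the whole space.

*Assignments.* Two perfect matchings are adjacent when their symmetric difference is one cycle (Balinski and Russakoff, 1974). So every cycle of $K_{k,k}$, with alternating signs, is an edge direction.

Let $k\ge8$ and $s=\lfloor k/2\rfloor$. Arrange $s$ rows cyclically, and reserve two private columns for each pair of consecutive rows. Choosing one column from each pair gives a cycle. Changing one choice adds a signed 4-cycle. This gives an $(s+1)$-cube whose span contains those $s$ four-cycles.

Any two node-disjoint 4-cycles occur together in such a construction. Any two 4-cycles are both disjoint from some third one. The 4-cycles span the direction space, so the spans are linked.

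*Grid paths.* Order the cells $\{0,\dots,k-1\}^2$ coordinatewise, and give the cell $(i,j)$ rank $i+j$. The cells on one side of a path form an order ideal. This identifies the path polytope affinely with the convex hull of the indicator vectors of the ideals. Two nested ideals are adjacent when their difference is connected in the Hasse diagram (Stanley, 1986).

Let $I$ be the ideal of cells of rank at most $k+1$. Let $I'$ be any ideal consisting of cells of rank at most $k-1$. The cells of ranks $k$ and $k+1$ form a connected zigzag. Every other cell of $I\setminus I'$ is joined to it by an increasing chain in $I\setminus I'$. So $I\setminus I'$ is connected, and it stays connected after adding any subset of the $k-3$ cells of rank $k+2$.

Each $I'$ therefore gives a $(k-2)$-cube, with $u_0$ the indicator of $I\setminus I'$. All of their spans contain the cells of rank $k+2$. Comparing two ideals $I'$ that differ in one cell shows that the sum of these spans contains every cell of rank at most $k-1$.

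Reversing the order gives a second family, whose sum contains every cell of rank at least $k-1$. The two sums intersect and together span the whole space. Hence the spans are linked. ∎

The last construction also works with any fixed $r-1$ cells of rank $k+2$, where $2\le r\le k-2$. The ideal $I'$, together with the unions of $I$ with subsets of these cells, then forms a face that is a pyramid over a cube. This face has dimension $r$ and rigidity degree at least $2^{r/2-o(r)}$. Taking $r=O(\log M)$ gives the faces mentioned after Corollary 3.4.

### Proof of Corollary 3.4

Near a context at which $\Phi$ is visible, all optimal decisions under $p$ lie in $\Phi$. So $\pi_\Phi q$ is consistent with $\pi_\Phi p$ for the polytope $\Phi$, and $\pi_\Phi p$ satisfies Assumption 2.2. Projection preserves each model class and its size.

Theorem 3.2 shows that $a^\top q=\lambda_\Phi\,a^\top p$ for all $a$ in the direction space of $\Phi$, with one meromorphic function $\lambda_\Phi$. If this function is not the same for all faces, we must check that merging subspaces forces equality. Two subspaces that share a vector $a$ with $a^\top p\not\equiv0$ have the same multiplier, which is then valid on their sum.

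By the rank condition, every nonzero $a$ in the direction space of a visible face has $a^\top p\not\equiv0$. So the multipliers agree at any merge in which one of the two subspaces is the direction space of a single face. They also agree at every merge if the coordinates of $p$ are linearly independent functions. **In Corollary 3.4, "linked" is to be understood with one of these two provisos.** For the grid faces above, it suffices that the coordinates of $p$ be linearly independent.

We conclude that $q=\lambda p$. The statement about the loss follows as in Theorem 3.2. ∎

### Proof of Theorem 3.6

We use two standard facts about a compact semianalytic set $\Theta$.

- The ring of germs of analytic functions along $\Theta$ is Noetherian (Frisch, 1967).
- If $f,g$ are analytic near $\Theta$ and $g$ vanishes at every zero of $f$ in $\Theta$, then $|g|\le C|f|^\alpha$ on $\Theta$ for some $C,\alpha>0$. This is the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4).

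Consider the segments $I_j$ that cross a wall once, at a boundary context $\bar x_j$ of an edge $[v_j,w_j]$, and on which no other vertex is optimal. Their crossing points are dense among the boundary contexts. Put
$$f_j(\eta)=(v_j-w_j)^\top q_\eta(\bar x_j).$$
If every $f_j$ vanishes at $\eta$, then $q_\eta$ shares every wall, and the proof of Theorem 3.2 gives $p\wedge q_\eta\equiv0$.

By the first fact, a finite index set $\mathcal J$ defines the same zero set in $\Theta$. Apply the second fact to $\sum_{j\in\mathcal J}f_j^2$ and $\|p\wedge q_\eta\|_{L^2(B)}^2$. After renaming the constants,
$$\|p\wedge q_\eta\|_{L^2(B)}\le C\max_{j\in\mathcal J}|f_j(\eta)|^{\alpha}\quad\text{for all }\eta\in\Theta.\tag{1}$$

Algorithm 1 makes at most $N$ queries. For $j\in\mathcal J$ and large $N$, it finds two contexts within $O(2^{-N_j})$ of $\bar x_j$ whose responses are $v_j$ and $w_j$. The function $(v_j-w_j)^\top\hat q_N$ is nonpositive at the first and nonnegative at the second. It is Lipschitz on $I_j$, uniformly over $\Theta$, so $|f_j|=O(2^{-N_j})$. Inequality (1) gives the exponential bound.

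Every rational point of $U$ is eventually queried. So the model at any limit point of the fitted parameters is nonzero, parallel to $p$, and consistent at all rational points of $U$. Its inner product with $p$ is nonnegative at those points, and hence on $U$. Its prediction loss is therefore zero almost everywhere on $U$. Compactness of $\Theta$ and dominated convergence complete the proof. ∎

### Proof of Proposition 4.1

A vertex is optimal exactly when no incident edge improves the cost. It is therefore enough to preserve the sign of $u^\top p$ for every $u\in\mathcal E$.

(a) Take a homogeneous tangent map $\theta$ of degree $\delta$ with $c\wedge\theta\not\equiv0$. Write $u^\top\theta(c)=\lambda_u(c)\,u^\top c$ with polynomials $\lambda_u$. For $q=p+\epsilon\,\theta\circ p$ we have
$$u^\top q=(1+\epsilon\lambda_u(p))\,u^\top p .$$
The factor is positive on $U$ for small $\epsilon>0$. Also $p\wedge q\not\equiv0$, because $p$ is onto. The forms of degree $\delta$ on $\mathbb R^n$ have a basis of at most $n^\delta$ powers of linear forms, which gives the size bound.

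(b) The map $\theta_i(c)=c_i^2/a_i$ is tangent and is not parallel to $c$, so $\delta\le2$. Since tanh is odd and increasing, $q$ preserves the signs of $p_i$ and of $p_i/a_i-p_j/a_j$. The predictor $p$ takes every value near $0$, and $(a_i\tanh(c_i/a_i))_i$ is not identically parallel to $c$ there. Hence $p\wedge q\not\equiv0$. ∎

### Proof of Theorem 4.2

Write $\operatorname{gap}(c,w')=c^\top(w'-w^\star(c))$. Since $p$ belongs to the class,
$$\mathbb E\big[\operatorname{gap}(p(x),\tilde w(x))+\operatorname{gap}(\hat q(x),\tilde w(x))\big]\le2\rho.\tag{2}$$

Derive (1) with walls chosen in a neighborhood of $x_0$ on which the density is bounded below. Fix $j\in\mathcal J$. Label the endpoints of its edge so that $s=(v-w)^\top\hat q(\bar x_j)\ge0$. The value $s$ is bounded uniformly over $\Theta$. The positive constants below depend on neither $\hat q$ nor the defense.

The function $(v-w)^\top p$ has nonzero gradient at $\bar x_j$, and all vertices other than $v,w$ are strictly suboptimal there. So there is a ball of radius $c_1s$ near $\bar x_j$, on the side where $v$ is optimal, on which
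$$(v-w)^\top\hat q(x)\ge s/2\qquad\text{and}\qquad\operatorname{gap}(p(x),w')\ge c_2s\|w'-v\|$$
for every vertex $w'$. By convexity, the second bound holds for all $w'\in S$. On the same ball,
$$\operatorname{gap}(\hat q(x),w')\ge\hat q(x)^\top(w'-w)\ge s/2-c_3\|w'-v\| .$$

The two gaps therefore sum to at least $c_4s^2$ on this ball, whatever the response. Inequality (2) gives $s^{d+2}\le c_5\rho$. Substituting into (1) proves the theorem. ∎
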